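# Small-set expansion hardness beyond the factor 2 for the Probabilistic $p$-Center problem under Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Probabilistic $p$-Center problem under Pressure (`Min PpCP`), $p$ shelters are placed in an edge-weighted graph, and then a random vertex catches fire and can no longer be crossed. The objective is the expected length of the longest evacuation path. Demange, Haddad and Murat ruled out approximation ratios below $20/19$ and gave a constant ratio for bounded degrees and nearly equal lengths. We show that, assuming the Small Set Expansion Hypothesis and P $\ne$ NP, the ratio 2 of the classical $p$-Center problem cannot be reached on general graphs. With equal fire probabilities and general lengths, no ratio below $c\approx2.12$ is possible, where $c=2+e^{-c}$. With arbitrary probabilities, no ratio below 3 is possible, even for unit lengths. We match the bound 3 when every vertex that can catch fire must receive a shelter, and also when one extra shelter per such vertex is allowed. Without either condition, we give a 5-approximation for all graphs, lengths and probabilities.

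## 1. Introduction

The problem `Min PpCP` comes from wildfire management (Demange et al., 2018, 2020). The vertices of a graph are the zones of a landscape, and edge lengths are travel times. Shelters are built before the location of the fire is known. Evacuation paths must avoid the burning zone, and the occupants of that zone may flee in the worst direction.

Without fire, this is `Min p-Center`, whose best possible ratio is 2 unless P = NP (Hsu and Nemhauser, 1979; Hochbaum and Shmoys, 1985). For `Min PpCP`, Demange et al. (2018, 2020) prove the lower bounds $20/19$ on planar graphs and $56/55$ on subgrids. For lengths in $[\ell,2\ell]$, they obtain the ratio $4\overline{deg}(G)+2$, where $\overline{deg}(G)$ is the average degree. They leave general lengths open, and they mention arbitrary fire probabilities as an extension.

They also show that the ordinary radius can be approximated within 2 over the feasible solutions of `Min PpCP`. One could therefore hope to improve their ratio all the way to 2. Our main result is that, under the Small Set Expansion Hypothesis (SSEH), this is impossible on general graphs.

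Section 2 gives the definitions and related work. Section 3 proves the lower bounds. Section 4 gives two algorithms, which show that the bound 3 is exact in two settings and within a factor $5/3$ in general. Table 1 summarizes the results; there, $\Phi$ is the set of vertices with positive fire probability.

| Probabilities | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Equal | Lengths in $[\ell,2\ell]$ (Demange et al.) | $20/19$ | $4\overline{deg}(G)+2$ |
| Equal | Any lengths | **2.12** (Th. 2) | **5** (Th. 4) |
| Arbitrary | Unit or any lengths | **3** (Th. 1) | **5** (Th. 4) |
| Arbitrary | Shelters required on $\Phi$ | **3** (Th. 1) | **3** (Th. 3) |
| Arbitrary | $\lvert\Phi\rvert$ extra shelters allowed | **3** (Th. 1) | **3** (Cor. 1) |

*Table 1. New bounds are in bold. All lower bounds assume P $\ne$ NP, and the new ones also assume SSEH.*

## 2. The problem and its variants

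### 2.1. Definitions

Let $G=(V,E)$ be a connected graph with at least two vertices and positive rational lengths $\ell_{uv}$. We write $d$ for the distance in $G$ and $d^s$ for the distance in $G-s$. The *radius* of $C\subseteq V$ is $r(C)=\max_v d(v,C)$.

In *scenario* $s$, the vertex $s$ burns. Everybody outside $s$ takes a shortest path to a shelter in $G-s$. If $s\notin C$, the occupants of $s$ first run to an arbitrary neighbor. The *evacuation radius* is therefore

$$
r^s(C)=\max_{v\ne s}\big(\lambda_v+d^s(v,C\setminus\{s\})\big), \tag{1}
$$

where $\lambda_v=\ell_{sv}$ if $s\notin C$ and $v$ is adjacent to $s$, and $\lambda_v=0$ otherwise. We have $r^s(C)\ge r(C)$, and adding shelters never increases $r^s$.

Given a rational probability distribution $\pi$ on $V$ with support $\Phi$, set

$$
\mathbb E(C)=\sum_{s\in\Phi}\pi_s\,r^s(C).
$$

`Min General PpCP` asks to minimize $\mathbb E(C)$ over the sets with $|C|\le p$ and $\mathbb E(C)<\infty$. The original `Min PpCP` is the case $\pi_s=1/|V|$. `Min Protected PpCP` is the general problem with the additional constraint $\Phi\subseteq C$. In all three, $p$ is part of the instance.

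### 2.2. Related work

We know of no earlier lower bound above 2 for these problems. The ratio 2 survives some failures: it is achievable when each non-center must be close to several centers and distances stay fixed (Chaudhuri et al., 1998). Lower bounds of 3 are known when the choice of centers is restricted by costs (Chuzhoy et al., 2005) or by group quotas (Thejaswi, 2026). Our hard instances need no such restriction.

If the scenarios are unrelated, much stronger hardness holds. Three arbitrary metrics already exclude every finite ratio (Chakrabarty et al., 2025). With one metric and a random set of clients, the problem is as hard as Densest $k$-Subgraph (Anthony et al., 2010). We borrow from the latter work the idea that it is hard to decide which scenarios to sacrifice. Here, however, every vertex must be served in every scenario, and a scenario deletes only one vertex. This calls for a different construction.

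The trade-off between opening cost and coverage in Theorem 2 follows Guha and Khuller (1999). Our algorithms build on the threshold method of Hochbaum and Shmoys (1986).

### 2.3. Gap problems

SSEH (Raghavendra and Steurer, 2010) asserts that for every $\nu>0$ there is $\mu>0$ for which the following is NP-hard. Given a regular weighted graph, distinguish whether some set containing a fraction $\mu$ of the vertices has edge expansion at most $\nu$, or every such set has expansion at least $1-\nu$. They prove that SSEH implies the Unique Games Conjecture.

We use four known results. In each, it is NP-hard to distinguish the YES case from the NO case.

**Fact A** (Manurangsi, 2017, Lemma 9; under SSEH). Fix $\eta>0$. The input is a bipartite graph with $m$ vertices on each side.

- YES: it has a complete bipartite subgraph with at least $(1/2-\eta)m$ vertices on each side.
- NO: it has none with at least $\eta m$ vertices on each side.

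**Fact B** (Bansal and Khot, 2010; under the Unique Games Conjecture). Fix $k\ge2$ and $\xi>0$. The input is a $k$-uniform hypergraph $H$ on $M$ vertices.

- YES: there are disjoint vertex sets $V_1,\dots,V_k$, each of size at least $(1-\xi)M/k$, such that every hyperedge has at most one vertex in each.
- NO: every vertex cover has size at least $(1-\xi)M$.

**Fact C** (Alon et al., 1995). For every $K>1$ there is $k\ge3$ for which the following is hard. The input is a graph $J$ of maximum degree at most $k$ and an integer $a$.

- YES: $J$ has an independent set of size $a$.
- NO: every independent set has size at most $a/K$.

Since an independent set of size at least $|V(J)|/(k+1)$ always exists, we may assume $|V(J)|/(k+1)\le a\le|V(J)|$.

**Fact D** (Feige, 1998; Feige et al., 2004). Fix $\varepsilon>0$. The input is a family $\mathcal S$ of nonempty subsets of a set $U$ and an integer $q$.

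- YES: at most $q$ sets suffice to cover $U$.
- NO: for every $j$, any $j$ sets leave at least a fraction $e^{-j/q}-\varepsilon$ of $U$ uncovered.

Fact D is usually stated with $(1-1/q)^j$, for $j$ up to any fixed multiple of $q$. Our form follows because $q$ may be assumed large and the claim is void for $j\ge q\ln(1/\varepsilon)$.

Facts B, C and D are preserved by taking disjoint copies of an instance and scaling $a$ or $q$ accordingly. For Fact D, this follows from the convexity of $e^{-x}$.

## 3. Hardness results

Throughout this section we assume SSEH. We apply the reductions behind Facts A–D to one satisfiability instance, so the resulting instances are either all YES or all NO.

### 3.1. Outline of the proof

We build many copies of a gadget. In the YES case, a copy can be equipped in a *full* way or in a slightly cheaper *reduced* way. Its clients are then within distance 1 or 2 of its shelters, respectively. In the NO case, a copy that saves more than a small part of the difference leaves some client at distance at least 3 from its shelters. Facts B and C provide this gadget.

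The budget forces savings in some copies. Each client also has access to a *hub*, so a saving only matters when that hub burns. Fact A determines which copies are linked to which hubs. In the YES case, the savings can be placed so that almost no scenario is affected. In the NO case, almost all scenarios are affected. This gives the gap between 1 and 3.

With equal probabilities, the hubs are too few to influence the objective. A last transformation replaces a fire on a hub by the many possible fires on a path leading to it.

### 3.2. The transformations and their properties

Fix a rational $\varepsilon\in(0,1/100)$. Choose an integer $t$ with $(2/3)^t\le\varepsilon$, and put $\delta=3^{-t}$. Let $k$ be given by Fact C for $K=4/\delta$. Set

$$
\beta=\frac{\delta}{8k(k+1)}\le\varepsilon,\qquad \xi=\frac{\beta}{2k}.
$$

All these numbers are constants. The next lemma amplifies Fact A and is proved in the Appendix.

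**Lemma 1.** *One can construct in polynomial time a bipartite graph $B$ with sides $X,Y$ of the same size $n$, such that:*

1. *in the YES case, some $X_0\subseteq X$ with $|X_0|\ge\delta n$ has at most $\varepsilon n$ neighbors;*
2. *in the NO case, every subset of $X$ of size at least $\beta n$ has at least $(1-\varepsilon)n$ neighbors.*

Let $H$ and $(J,a)$ be the instances of Facts B and C. After taking polynomially many disjoint copies of each, we may assume that $|V(H)|=M=2|V(J)|$, that $\beta M\ge6$, and that $g=a/k$ is an integer. Then $g\ge M/(2k(k+1))$, so

$$
\delta g/4\ \ge\ \beta M\ \ge\ 3+k\xi M. \tag{2}
$$

**Transformation 1** (from $H$ and $J$ to the gadget $\Gamma$). The *sites* are the elements of $W=V(H)\times\{1,\dots,k\}$. For each $v\in V(H)$, the $k$ sites $(v,i)$ form a clique. A *target* is a set $A\times\{i\}$, where $A$ is a hyperedge of $H$.

For each vertex $j$ of $J$, take its incident edges and add private elements to obtain a set $S_j$ of size $k+1$. Two such sets are disjoint exactly when their vertices are distinct and nonadjacent. Their union has size at most $(k+1)M/2\le|W|$, so we identify it with an arbitrary subset of $W$.

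For each $S_j$ and each $k$-element subset of $W$, add a *relay* adjacent to exactly the sites of that set.

We say that a vertex *dominates* itself and its neighbors.

**Lemma 2.** *In the YES case:*

1. *some set of at most $(1+k\xi)M$ sites dominates $W$ and meets every target (the full equipment);*
2. *some set of $M-g$ relays dominates $W$ (the reduced equipment).*

*In the NO case:*

3. *if $\mathcal N$ is a family of fewer than $M-\delta g/2$ subsets of $W$, each of size at most $k$ or equal to some $S_j$, then some target is disjoint from $\bigcup\mathcal N$.*

*Proof.* (1) Let $V_0=V(H)\setminus(V_1\cup\dots\cup V_k)$, so $|V_0|\le\xi M$. Select $(v,i)$ whenever $v\in V_i\cup V_0$. This selects at most $(1+k\xi)M$ sites, including one in each clique. A hyperedge either meets $V_0$ or has exactly one vertex in each $V_i$. Hence every target is met.

(2) Select $a=kg$ pairwise disjoint sets $S_j$. There remain $kM-a(k+1)=k(M-a-g)$ sites, which we partition into sets of size $k$. The corresponding $M-g$ relays dominate $W$.

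(3) Among the sets $S_j$ in $\mathcal N$, take a maximal pairwise disjoint subfamily. It has at most $a/K=k\delta g/4$ members. Every other member of $\mathcal N$ adds at most $k$ sites to its union. By (2),

$$
\Big|\bigcup\mathcal N\Big|\le k|\mathcal N|+\frac{k\delta g}{4}<k\Big(M-\frac{\delta g}{4}\Big)\le k(1-\xi)M .
$$

So for some $i$, fewer than $(1-\xi)M$ vertices $v$ have $(v,i)\in\bigcup\mathcal N$. These vertices miss some hyperedge $A$, and $A\times\{i\}$ is the required target. ∎

**Transformation 2** (from $\Gamma$, $B$ and a nonempty set $U$ to the graph $G_U$).

- Take a copy $\Gamma_x$ of $\Gamma$ for each $x\in X$.
- Add a *hub* $(y,u)$ for each $y\in Y$ and $u\in U$.
- Add a *root* $f$, adjacent to all relays and all hubs.
- For each hub $h=(y,u)$, each neighbor $x$ of $y$ in $B$, and each target $D$ of $\Gamma_x$, add a *client* adjacent to $h$ and to the sites of $D$.

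All lengths are 1. The *block* of $x$ consists of $\Gamma_x$ and the clients attached to its targets. The budget is

$$
p=1+n+\big\lfloor n(1+k\xi)M-\delta ng\big\rfloor .
$$

The construction is polynomial because $k$ is constant.

In the YES case, let $C_0$ consist of $f$, the reduced equipment of $\Gamma_x$ for $x\in X_0$, and the full equipment for $x\notin X_0$. Lemmas 1 and 2 give $|C_0|\le p-n$.

Given a set $C$ of shelters, call a client *exposed* if no site of its target is dominated by $C$. In particular, an exposed client is not in $C$.

**Lemma 3.** *In the NO case, let $C$ be a set of at most $p+n$ vertices of $G_U$. For all but at most $\varepsilon n$ elements $y\in Y$, every hub $(y,u)$ has an exposed client.*

*Proof.* Call $x$ *poor* if its block contains fewer than $M-\delta g/2$ shelters, and let $m$ be the number of poor elements. The blocks are disjoint, so

$$
(n-m)(M-\delta g/2)\le p+n\le n(M+3+k\xi M-\delta g).
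$$

With (2), this gives $mM\ge n(\delta g/2-3-k\xi M)\ge\beta nM$. By Lemma 1, all but at most $\varepsilon n$ elements $y$ have a poor neighbor $x$.

Only vertices in the block of $x$ dominate sites of $\Gamma_x$. Each of them dominates either $k$ sites or a set $S_j$. By Lemma 2(3), some target $D$ of $\Gamma_x$ has no dominated site. For every $u$, the client joining $(y,u)$ to $D$ is exposed. ∎

### 3.3. The theorem for arbitrary probabilities

**Theorem 1.** *Assume SSEH and fix $\varepsilon>0$. For graphs with unit lengths and $\pi$ uniform on its support $\Phi$, it is NP-hard to distinguish between the following cases:*

- *some $C\supseteq\Phi$ with $|C|\le p$ has $\mathbb E(C)\le1+\varepsilon$;*
- *every $C$ with $|C|\le p+|\Phi|$ has $\mathbb E(C)\ge3(1-\varepsilon)$.*

*Hence, unless P = NP, neither `Min General PpCP` nor `Min Protected PpCP` has a polynomial-time approximation with a constant ratio below 3, even with $|\Phi|$ extra shelters.*

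*Proof.* Use $G_U$ with $|U|=1$, and identify the hubs with $Y$. Let $\pi$ be uniform on $\Phi=Y$.

In the YES case, take $C=C_0\cup Y$ and consider a scenario $y$. Since $y\in C$, all offsets $\lambda_v$ vanish. Every vertex of $G_U-y$ other than a client of $y$ is dominated by $C\setminus\{y\}$. A client of $y$ in the block of $x$ is within distance 1 of a shelter of $\Gamma_x$ if $x\notin X_0$, and within distance 2 otherwise. Thus $r^y(C)\le1$, except for the at most $\varepsilon n$ neighbors of $X_0$, where $r^y(C)\le2$. So $\mathbb E(C)\le1+\varepsilon$.

In the NO case, let $|C|\le p+n$. By Lemma 3, at least $(1-\varepsilon)n$ hubs $y$ have an exposed client. In $G_U-y$, the neighbors of this client are the sites of its target, all at distance at least 2 from $C$. Therefore $r^y(C)\ge3$, and $\mathbb E(C)\ge3(1-\varepsilon)$. ∎

**Remark.** Zero probabilities are not needed for the bound on `Min General PpCP` with $p$ shelters. The YES solution has $r^s(C)\le3$ for every vertex $s$. We may therefore mix $\pi$ with a small multiple of the uniform distribution on $V$.

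### 3.4. The theorem for equal probabilities

Let $c=2.1200\ldots$ be the solution of $c=2+e^{-c}$. Fix a rational $\theta\in[e^{-c},e^{-c}+\varepsilon]$; note that $\theta>1/10$. Let $(U,\mathcal S,q)$ be the instance of Fact D. By taking disjoint copies, we may assume $p\le\varepsilon q$ and $p\le\varepsilon|U|$.

**Transformation 3** (from $G_U$ to an instance $(G',p')$ of `Min PpCP`).

- For each $\sigma\in\mathcal S$, add a path $P_\sigma$ on $60q$ vertices, with ends $b_\sigma$ and $b'_\sigma$, and a vertex $z_\sigma$. Together they form the *spur* of $\sigma$.
- Join $b_\sigma$ by unit edges to all hubs $(y,u)$ with $u\in\sigma$. Join $z_\sigma$ to $b'_\sigma$ by a unit edge and to $f$ by a *long* edge.
- For each hub $h$, replace the edge $fh$ by a path with $\Lambda$ inner vertices. These vertices form the *corridor* of $h$.

Let $n'=|V(G')|$. Choose $\Lambda$, of polynomial size, so that at least $(1-\varepsilon)n'$ vertices lie in corridors. The edges along the corridors and the paths $P_\sigma$ have length $\varepsilon/n'$, so they contribute at most $\varepsilon$ to any simple path. Long edges have length $L=\theta n'/(2q)$. Finally, $p'=p+|\mathcal S|$.

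A spur will have to contain a shelter. Placing it on $P_\sigma$ rather than on $z_\sigma$ helps the adjacent hubs, but creates two expensive scenarios.

**Lemma 4.** *In the YES case, some $C$ with $|C|\le p'$ has $\mathbb E(C)\le1+e^{-c}+7\varepsilon$.*

*Proof.* Fix a cover of $U$ by at most $q$ sets. Let $C$ consist of $C_0$, the vertices $b'_\sigma$ for $\sigma$ in the cover, and the vertices $z_\sigma$ for all other $\sigma$.

Suppose first that $s$ lies in the corridor of $h=(y,u)$. The hub $h$, and the part of the corridor still attached to it, reach some $b'_\sigma\in C$ within $1+\varepsilon$. The clients of $h$ are served as in Theorem 1. All other vertices, including the occupants of $s$ in either direction, reach a shelter within $1+\varepsilon$. So $r^s(C)\le1+\varepsilon$ unless $y$ is a neighbor of $X_0$, in which case $r^s(C)\le2$. Corridor scenarios contribute at most $1+2\varepsilon$ to $\mathbb E(C)$.

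Now let $s$ lie outside the corridors, and consider distances in $G'-s$.

- If $s\ne f$, every vertex outside the spurs reaches $f$ within distance 3. Indeed, each site has at least two relays, each client has at least two sites, and the corridors are intact.
- If $s=f$, sites, relays and clients reach a shelter of their gadget within distance 2. Hubs and corridor vertices reach some $b'_\sigma\in C$ within $1+\varepsilon$.
- A spur vertex reaches, within $1+\varepsilon$, either the shelter of its spur or $f$ through a hub. The only exception is $z_\sigma$ when $s=b'_\sigma\in C$; it then uses its long edge.

The offsets in (1) are at most 1, except when $s=z_\sigma\notin C$. Thus $r^s(C)\le4$, apart from at most $2q$ scenarios with $r^s(C)\le L+4$. The scenarios outside the corridors contribute at most $4\varepsilon+2qL/n'=4\varepsilon+\theta$. ∎

**Lemma 5.** *In the NO case, every $C$ with $|C|\le p'$ has $\mathbb E(C)\ge c(1+e^{-c})-7\varepsilon$.*

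*Proof.* Suppose that the spur of some $\sigma$ contains no shelter. In each scenario on $P_\sigma$, the vertex $z_\sigma$ must use its long edge. Then $\mathbb E(C)\ge60qL/n'=30\theta>3$, which exceeds the claimed bound.

We may thus assume that every spur contains a shelter. Then at most $p$ shelters lie outside the spurs, and at most $p$ spurs contain more than one.

Let $\alpha q$ be the number of sets $\sigma$ with $z_\sigma\notin C$. For each of them, the scenarios $z_\sigma$ and $b'_\sigma$ have evacuation radius at least $L$. In the first, the occupants of $z_\sigma$ may flee along the long edge. In the second, it is their only exit. These scenarios contribute at least $2\alpha qL/n'=\theta\alpha$.

Apply Lemma 3 to $C\cap V(G_U)$. All edges incident to sites or to their neighbors still have length 1. So the target of an exposed client is at distance at least 2 from $C$ in $G'$. In particular, $r^s(C)\ge r(C)\ge2$ for every $s$.

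Call a hub $h=(y,u)$ *bad* if:

1. no path $P_\sigma$ with $u\in\sigma$ contains a shelter;
2. $h$ has an exposed client;
3. there is no shelter on $h$, on its corridor, or on its clients.

At most $\alpha q+p\le(\alpha+\varepsilon)q$ paths $P_\sigma$ contain a shelter. By Fact D, condition 1 holds for at least a fraction $e^{-\alpha-\varepsilon}-\varepsilon\ge e^{-\alpha}-2\varepsilon$ of the hubs. Condition 2 fails for at most a fraction $\varepsilon$. Condition 3 fails for at most $p\le\varepsilon n|U|$ hubs. So at least a fraction $e^{-\alpha}-4\varepsilon$ of the hubs are bad.

Let $s$ lie in the corridor of a bad hub $h$. In $G'-s$, the part of this corridor attached to $h$ is a dead end without shelters. A path from $h$ to a shelter must therefore take a unit edge to a client or to a path $P_\sigma$, and then a second unit edge. Thus all neighbors of an exposed client of $h$ are at distance at least 2 from $C$ in $G'-s$, and $r^s(C)\ge3$.

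Adding the contributions gives

$$
\mathbb E(C)\ge(1-\varepsilon)(2+e^{-\alpha}-4\varepsilon)+\theta\alpha\ \ge\ 2+e^{-\alpha}+\alpha e^{-c}-7\varepsilon .
$$

By convexity, $e^{-\alpha}\ge e^{-c}(1+c-\alpha)$. Hence

$$
\mathbb E(C)\ge2+e^{-c}+ce^{-c}-7\varepsilon=c(1+e^{-c})-7\varepsilon. \qquad ∎
$$

The quotient of the bounds in Lemmas 5 and 4 tends to $c$ as $\varepsilon\to0$. This proves the result for the original model.

**Theorem 2.** *Assume SSEH and P $\ne$ NP. Then `Min PpCP`, with equal probabilities and general lengths, has no polynomial-time approximation with a constant ratio below $c$, where $c=2+e^{-c}>2.12$.*

## 4. Approximation results

The algorithms of this section need no complexity assumption. Let $C^*$ be an optimal solution of a feasible instance, and let $R=r(C^*)$. We try every distance in $G$ as the value of $R$ and keep the best solution found, so we may assume that $R$ is known. Recall that $r^s(C^*)\ge R$ for all $s$. The *ball* of a vertex $w$ is $\{v:d(v,w)\le R\}$. Every ball meets $C^*$.

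### 4.1. A matching algorithm for the protected problem

**Theorem 3.** *`Min Protected PpCP` has a polynomial-time 3-approximation for all lengths and probabilities.*

*Proof.* Take a maximal set $N$ of vertices at distance more than $R$ from $\Phi$ and more than $2R$ from each other. Put $C_1=\Phi\cup N$.

For $s\in\Phi$ and $\rho\ge R$, call $v\ne s$ *far* if $d^s(v,C_1\setminus\{s\})>\rho+2R$. Let $I(s,\rho)$ be a maximal set of far vertices with pairwise $d^s$-distances greater than $2\rho$. Since $s\in C_1$, every $C\supseteq C_1\cup I(s,\rho)$ satisfies

$$
r^s(C)\le\max(\rho+2R,\,2\rho)\le3\rho .
$$

For each $s\in\Phi$, choose $\rho_s\ge R$ among the finite distances of $G-s$, so as to minimize $\sum_s\pi_s\rho_s$ subject to $\sum_s|I(s,\rho_s)|\le p-|C_1|$. This is a knapsack problem with polynomially bounded integer sizes, so it is solvable in polynomial time. Return $C_1\cup\bigcup_sI(s,\rho_s)$.

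It remains to show that the choice $\rho_s=r^s(C^*)$ respects the budget. The balls of $N$ are disjoint and avoid $\Phi$, and $\Phi\subseteq C^*$. So at most $p-|C_1|$ vertices of $C^*$ lie outside $\Phi$ and these balls. Assign each of them to a nearest vertex of $\Phi$, and let $q_s$ be the number assigned to $s$.

We claim that $d^s(u,C_1\setminus\{s\})\le2R$ for every $u\in C^*\setminus\{s\}$ not assigned to $s$.

- This is clear if $u$ lies in $\Phi$ or in a ball of $N$.
- If $u$ is assigned to $s'\ne s$ and $d(u,s')\le R$, a shortest path to $s'$ avoids $s$. Otherwise $s$ would be nearer to $u$.
- If $d(u,\Phi)>R$, then $u$ is within $2R$ of some $w\in N$. Any path from $u$ to $w$ through $s$ is longer than $2R$.

For $\rho_s=r^s(C^*)$, every far vertex is therefore within $d^s$-distance $\rho_s$ of a shelter assigned to $s$. Two vertices of $I(s,\rho_s)$ cannot share such a shelter, so $|I(s,\rho_s)|\le q_s$. ∎

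Adding $\Phi$ to a solution never increases its value. Applying Theorem 3 with the budget $p+|\Phi|$, together with Theorem 1, gives two exact thresholds.

**Corollary 1.** *Assume SSEH and P $\ne$ NP. The best constant ratio achievable in polynomial time is exactly 3 for `Min Protected PpCP`. The same holds for `Min General PpCP` when the algorithm may use $p+|\Phi|$ shelters and is compared with the optimum for $p$.*

### 4.2. An algorithm for all instances

We now allow no extra shelters and impose no condition on $\Phi$. We partition the graph into cells and solve a relaxation on a spanning tree of each cell.

Compute a set $N$ with pairwise distances greater than $2R$ that cannot be enlarged by adding one vertex, or by replacing one vertex with two. At most $|V|$ improvements are needed. Assign each vertex to its nearest member of $N$, breaking ties by a fixed order. Let $V_w$ be the *cell* of $w\in N$. Then:

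- every $v\in V_w$ has $d(v,w)\le2R$, and its shortest paths to $w$ stay in $V_w$;
- $V_w$ contains the ball of $w$;
- the set $Z_w=\{v:d(v,N\setminus\{w\})>2R\}$ lies in $V_w$ and has diameter at most $2R$, since otherwise $w$ could be replaced with two vertices.

In each cell we try all triples of *anchors* $a_0,a_1,a_2\in V_w$, not necessarily distinct, with $d(a_0,w)\le R$. The anchors will be shelters. Let $T$ be a shortest-path tree of $G[V_w]$ rooted at $a_0$. Its depth is at most $3R$. Write $T_s$ for the subtree rooted at $s$.

Fix $s\in V_w$. A vertex $u\ne s$ is *shallow* if it lies in $T_s$ at tree distance at most $R$ from $s$. It is *safe* if at least one of the following holds:

$$
d^s(u,V\setminus V_w)\le R,\qquad d^s(u,N\setminus\{w\})\le2R,\qquad d^s(u,\{a_0,a_1,a_2\}\setminus\{s\})\le4R .
$$

Whatever anchors are chosen in the other cells, a safe vertex is within $d^s$-distance $4R$ of an anchor.

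**Lemma 6.** *The anchors of $V_w$ can be chosen in $C^*$ so that, for every $s\in V_w$, each $u\in C^*\setminus\{s\}$ is safe or shallow.*

*Proof.* Choose $a_0\in C^*$ in the ball of $w$. Choose $a_1,a_2\in C^*\cap Z_w$ at maximum distance $\Delta\le2R$. If this set is empty, take $a_1=a_2=a_0$.

Suppose that $u$ is not safe. Then $u\in V_w$. Also $u\in T_s$, since otherwise its tree path to $a_0$ avoids $s$. We show that $d(u,s)\le R$.

If $u\notin Z_w$, some $w'\in N\setminus\{w\}$ has $d(u,w')\le2R$. A shortest path from $u$ to $w'$ must contain $s$. Since $d(s,w')>R$, we get $d(u,s)<R$.

If $u\in Z_w$, shortest paths from $u$ to $a_1$ and $a_2$ have length at most $\Delta$, and both must contain $s$. Hence

$$
\Delta\le d(a_1,s)+d(s,a_2)\le2\Delta-2d(u,s),
$$

so $d(u,s)\le\Delta/2\le R$.

A shortest path from $u$ to $s$ stays in $V_w$, since $u$ is not safe. The tree path from $s$ to $u$ is shortest in $G[V_w]$, so it also has length at most $R$. ∎

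**Plans.** For $Q\subseteq T_s$ with $|Q|\le3$, a *plan* for $(s,Q)$ is defined recursively. The vertices of $Q$ are required to become shelters.

1. Decide whether $s$ is a shelter. It must be one if $s\in Q$. This fixes the offsets $\lambda_v$ in (1). If $\pi_s=0$, put $I=\emptyset$ and go to step 5.
2. Choose $\rho_s\ge R$ among the finite numbers $\lambda_v+d^s(v,u)$. For every $v\in V\setminus\{s\}$, put $D_v=\{u\ne s:\lambda_v+d^s(v,u)\le\rho_s\}$.
3. Call $v$ *settled* if $D_v$ contains a safe vertex, or a shallow vertex of a child subtree that meets $Q$. For unsettled $v$, let $K_v$ be the set of children $x$ of $s$ such that $D_v\cap T_x$ contains a shallow vertex. The choice of $\rho_s$ is allowed only if all these sets are nonempty.
4. Greedily, in a fixed order, take a maximal set $I$ of unsettled vertices whose sets $K_v$ are pairwise disjoint. For each $v\in I$, choose a shallow vertex $y_v\in D_v$.
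5. For each child $x$, choose a plan for $(x,Q_x)$, where $Q_x=(Q\cup\{y_v:v\in I\})\cap T_x$.

The vertices $y_v$ lie in distinct child subtrees that avoid $Q$, so $|Q_x|\le3$. The *cost* of a plan is $\sum_{u\in T_s\cap\Phi}\pi_u\rho_u$. A *global plan* consists of anchors and a plan for $(a_0,\{a_0,a_1,a_2\})$ in every cell.

**Lemma 7.** *A cheapest global plan with at most $p$ shelters can be found in polynomial time. Its cost is at most $\mathbb E(C^*)$.*

*Proof.* For fixed anchors, we tabulate the least cost for each $s$, $Q$ and number of shelters, from the leaves upward. There are polynomially many entries and polynomially many choices in steps 1 and 2. These choices determine $I$.

The choice of $y_v$ affects only the children in $K_v$. For each $v\in I$, we try every $y_v$, combine the tables of these children by a knapsack computation, and keep the best value for each number of shelters. A second knapsack computation combines the disjoint groups $K_v$ and the remaining children. Finally, we minimize over the anchors of each cell and combine the cells in the same way.

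To bound the cost, take the anchors of Lemma 6, open exactly $C^*$, and put $\rho_s=r^s(C^*)$. By (1), each $D_v$ meets $C^*$. If $v$ is unsettled, a vertex of $D_v\cap C^*$ is not safe, so it is shallow. Hence step 3 succeeds, and each $y_v$ can be chosen in $C^*$. All sets $Q$ then stay inside $C^*$, and we obtain a global plan of cost $\mathbb E(C^*)$. ∎

**Lemma 8.** *The shelter set $C$ of a global plan satisfies $r^s(C)\le3\rho_s+2R$ for every $s\in\Phi$.*

*Proof.* By induction, $C$ contains every set $Q$, and hence all anchors and all vertices $y_v$. Fix $v\ne s$. We bound $\lambda_v+d^s(v,C\setminus\{s\})$.

If $v$ is settled, some $u\in D_v$ is within $d^s$-distance $4R$ of a shelter. Indeed, either $u$ is safe, or it reaches $Q$ inside its child subtree within $R+3R$. The bound is then $\rho_s+4R\le3\rho_s+2R$.

Otherwise, $K_v$ meets $K_{v'}$ for some $v'\in I$. So there are shallow vertices $u\in D_v$ and $u'\in D_{v'}$ in the same child subtree, and $d^s(u,u')\le2R$. The route $v,u,u',v',y_{v'}$ in $G-s$ gives the bound $\rho_s+2R+\rho_s+\rho_s$, including the offset $\lambda_v$. ∎

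Lemmas 7 and 8 give the following result.

**Theorem 4.** *For every feasible instance of `Min General PpCP` with optimal solution $C^*$, one can compute in polynomial time a set $C$ of at most $p$ shelters such that*

$$
\mathbb E(C)\le3\,\mathbb E(C^*)+2\,r(C^*)\le5\,\mathbb E(C^*).
$$

## 5. Conclusion

Under SSEH and P $\ne$ NP, a single random fire makes shelter location strictly harder to approximate than `Min p-Center`. With arbitrary probabilities, the threshold is exactly 3 for the protected problem and when $|\Phi|$ extra shelters are allowed.

We have not determined the threshold without these conditions. It lies in $[3,5]$ for arbitrary probabilities and in $[c,5]$ for equal probabilities. Our reductions use a stronger hypothesis than those of Demange et al., and they do not preserve planarity. Theorem 2 also uses lengths of very different sizes. It is natural to ask whether a bound above 2 follows from P $\ne$ NP alone, and whether one holds when both lengths and probabilities are equal.

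## References

- Alon, N., Feige, U., Wigderson, A., Zuckerman, D., 1995. Derandomized graph products. *Computational Complexity* 5.
- Anthony, B., Goyal, V., Gupta, A., Nagarajan, V., 2010. A plant location guide for the unsure: approximation algorithms for min-max location problems. *Mathematics of Operations Research* 35.
- Bansal, N., Khot, S., 2010. Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*.
- Chakrabarty, D., Conroy, J., Sarkar, A., 2025. Clustering in varying metrics. arXiv:2510.07860.
- Chaudhuri, S., Garg, N., Ravi, R., 1998. The $p$-neighbor $k$-center problem. *Information Processing Letters* 65.
- Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R., Naor, J., 2005. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM* 52.
- Demange, M., Haddad, M.A., Murat, C., 2018. The probabilistic $k$-center problem. *CEUR Workshop Proceedings* 2146.
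- Demange, M., Haddad, M.A., Murat, C., 2020. Hardness and approximation of the Probabilistic $p$-Center problem under Pressure. arXiv preprint.
- Feige, U., 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45.
- Feige, U., Lovász, L., Tetali, P., 2004. Approximating min sum set cover. *Algorithmica* 40.
- Guha, S., Khuller, S., 1999. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms* 31.
- Hochbaum, D.S., Shmoys, D.B., 1985. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research* 10.
- Hochbaum, D.S., Shmoys, D.B., 1986. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33.
- Hsu, W.-L., Nemhauser, G.L., 1979. Easy and hard bottleneck location problems. *Discrete Applied Mathematics* 1.
- Manurangsi, P., 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581; extended abstract in *ICALP*.
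- Raghavendra, P., Steurer, D., 2010. Graph expansion and the Unique Games Conjecture. *STOC*.
- Thejaswi, S., 2026. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688.

## Appendix. Proof of Lemma 1

Apply Fact A with $\eta=\beta/t<1/6$. Let $B_1$, with sides $X_1,Y_1$, be the bipartite complement of the resulting graph. Define $B_i$ on $X_1^i$ and $Y_1^i$ by joining two tuples when they are adjacent in every coordinate. We take $B=B_t$. The *density* of a set is the fraction of its side that it occupies.

In the YES case, there are sets $X'\subseteq X_1$ and $Y'\subseteq Y_1$, each of density at least $1/3$, with no edge between them. Then $X_0=(X')^t$ has density at least $\delta$. Its neighbors lie in $(Y_1\setminus Y')^t$, which has density at most $(2/3)^t\le\varepsilon$.

In the NO case, we show by induction that any two sets of density at least $i\eta$ on opposite sides of $B_i$ are joined by an edge. For $i=1$, this is the NO condition of Fact A.

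For $i>1$, call a first coordinate *heavy* for a set if its fiber has density at least $(i-1)\eta$. In each of the two sets, the heavy coordinates have density at least $\eta$, since otherwise the set would have density less than $i\eta$. Some edge of $B_1$ therefore joins two heavy coordinates. By induction, an edge of $B_{i-1}$ joins their fibers. Together they give an edge of $B_i$.

Taking $i=t$, the non-neighbors of a set of density at least $\beta$ have density less than $\beta\le\varepsilon$. ∎
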